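# Variance estimation in high-dimensional linear regression at the exact minimax rate via loss correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with $n$ observations, $p\ge n$ predictors and $s$ non-zero coefficients, the error bounds of the natural adaptive elastic-net and of the scaled lasso for the noise variance contain the term $s\log p/n$. We construct a loss-corrected estimator (LCE) that replaces this term by
$$\frac sn\cdot\frac{1+\log_+(p/s^2)}{1+\log_+(s^2/p)} .$$
When $s$ exceeds $\sqrt p$ by a power of $p$, the mean squared error bound improves by a factor $\log^4p$. We assume that $n/s$ is at least a power of $p$ and that the design is approximately invertible on sparse vectors. No signal strength condition is needed. For designs with small entries, the error law may be unknown, with slightly more than four moments. We prove matching lower bounds, up to constants, for every admissible design with $XX^T=pI_n$, and for Gaussian designs with unknown covariance when $p\ge n^{3/2}$.

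## 1. Introduction

We study the model
$$y=X\beta^*+\varepsilon, \tag{1}$$
where $X$ is a given $n\times p$ matrix and $\beta^*$ has at most $s$ non-zero elements. The errors are i.i.d. with mean zero and variance $\sigma^2>0$. The target is $\sigma^2$, which enters both model selection criteria and confidence intervals. The benchmark is the oracle estimator $\bar\sigma^2=\|\varepsilon\|_2^2/n$.

### 1.1. Literature review

Refitted cross-validation [10] splits the sample to reduce spurious correlation. The scaled, or square-root, lasso [2, 15] has relative error $n^{-1/2}+s\log p/n$ under a restricted eigenvalue condition. Smaller or sorted penalties replace $\log p$ by $\log(ep/s)$ [6, 8, 16], which has the same order in our setting.

Yu and Bien [21] estimate $\sigma^2$ by the optimal value of the lasso. Wang, Kong, Zhuang and Wang [20] extend this to the natural adaptive elastic-net (NAEN). For Gaussian errors, their main result, Theorem 3.8, bounds the relative root mean squared error by $\sqrt{2/n}+Cb_n/\sigma^2$. Averaging the two entries of the maximum that defines their $b_n$ shows that $b_n\gtrsim\sigma^2s\log p/n$ for every admissible tuning.

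Two works are closest to ours.

- For $X=\sqrt nI_n$ and Gaussian errors, Comminges, Collier, Ndaoud and Tsybakov [7] obtain the minimax rate $n^{-1/2}+s/\{n(1+\log_+(s^2/n))\}$ using the empirical characteristic function; see also [5]. With an unknown error law having $q$ moments, the second term becomes $(s/n)^{1-2/q}$. They raise the question of how such rates depend on the design.
- For Gaussian random designs, Verzelen and Gassiat [19] prove the lower bound $(s/n)\log(1+p/s^2)$ for $s\le\sqrt p$. For larger $s$, they show that the rate $\sqrt p/n$ of Dicker [9] is optimal if the design covariance is known. For a general unknown covariance, their upper bound remains $n^{-1/2}+s\log p/n$.

### 1.2. Challenge and motivation

The term $s\log p/n$ reflects a real bias of penalized estimators.

**Example 1.1.** Let $X=\sqrt nI_n$, let the errors be Gaussian, and let $s$ coefficients equal $\sigma\sqrt{\log p/n}$. Suppose all weighted $\ell_1$ penalties exceed $3\sigma\sqrt{\log p/n}$. Then the adaptive elastic-net solution is zero with probability tending to one. The NAEN then equals $\|y\|_2^2/n$, whose mean is $\sigma^2(1+s\log p/n)$.

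A better estimator must measure the energy of coefficients that are too small to select. When $p>n$, the method of [7] does not apply directly, because these coefficients leak into every score $X_j^Ty$ and resemble additional noise. We use a function of two scores per coordinate that vanishes to high order at the origin. This suppresses the leakage, the error of a pilot variance estimate, and the non-normality of the errors.

Put
$$\ell_-=\log_+(p/s^2),\qquad \ell_+=\log_+(s^2/p),\qquad \psi=s\,\frac{1+\ell_-}{1+\ell_+}.$$
Section 2 defines the LCE. In Section 3, Theorem 3.9 improves Theorem 3.8 of [20] to the rate $n^{-1/2}+\psi/n$, and Theorems 3.11 and 3.12 show that this rate is exact. Section 4 discusses implementation.

### 1.3. Notations

We write $\log_+x=\max(\log x,0)$ and $\|Z\|_{L^2}=(\mathrm EZ^2)^{1/2}$. A vector $v$ is $k$-sparse if $\|v\|_0\le k$. The letter $g$ denotes an independent standard Gaussian vector.

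Fix $\gamma>0$, $\kappa\ge1$ and $q>4$, and set
$$\eta=p^{-\gamma},\qquad k=\lceil s/\eta\rceil .$$
Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on such fixed parameters. All statements are for $p$ larger than such a constant. For simplicity, $n=2N$ is even.

## 2. Loss-corrected estimator

**Definition 2.1.** Let $0\le\delta\le1-1/\kappa$. A matrix $B$ is a *$(\kappa,\delta)$-companion* of a matrix $A$ of the same size if, for all $k$-sparse unit vectors $v,v'$,
$$\|Av\|_2\le\kappa,\qquad\|Bv\|_2\le\kappa,\qquad|\langle Bv,Av'\rangle-\langle v,v'\rangle|\le\delta. \tag{2}$$

The columns of $B$ play the role of the score vectors of the debiased lasso [11, 22]. Under the restricted isometry property of order $2k$, one can take $B=A$. If the sparse eigenvalues of $A^TA$ of order $2k$ lie in $[c_-,c_+]$, one can take $B=A/c_+$ and $\delta=1-c_-/c_+$.

Split the rows into two halves and write
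$$y^{(m)}=A_m\theta^*+\varepsilon^{(m)},\qquad A_m=X^{(m)}/\sqrt N,\qquad\theta^*=\sqrt N\beta^*,\qquad m=1,2.$$
Let $B_m$ be a companion of $A_m$. With $C_1=40\kappa^2$ and $c_0=\gamma/(80C_1)$, choose
$$\lambda=12\kappa\sqrt{\log p},\qquad D=\lceil60/\gamma+\ell_-\rceil,\qquad\omega^2=1+c_0(\ell_-+\ell_+). \tag{3}$$
Let $P_D$ be the Taylor polynomial of $\arcsin$ of order $D$ at zero, and define
$$\chi(t)=\frac D\omega P_D\Big(\sin\frac{\omega t}D\Big),\qquad\Phi(z,w)=zw-\chi(z)\chi(w).$$

- **Step 1.** Let $\check\theta$ minimize $\|y^{(1)}-A_1\theta\|_2+\lambda\|\theta\|_1/\sqrt N$. Set $\tilde\sigma=\|y^{(1)}-A_1\check\theta\|_2/\sqrt N$ and $\tilde\theta_j=\check\theta_j\mathbf 1\{|\check\theta_j|>\lambda\tilde\sigma\}$.

- **Step 2.** Write $A=A_2$ and $B=B_2$, with columns $a_j$ and $b_j$. With $u=(y^{(2)}-A\tilde\theta)/\tilde\sigma$, compute the real number
$$\widehat L=\sum_{j=1}^p\widehat\Phi_j,\qquad\widehat\Phi_j=\mathrm E_g\,\Phi\big(b_j^T(u+\mathrm ig),\,a_j^T(u+\mathrm ig)\big). \tag{4}$$
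Let $\widehat\sigma_2^2$ be $\tilde\sigma^2$ times the projection of $(\|u\|_2^2-\widehat L)/N$ onto $[0,2]$. If $\tilde\sigma=0$, set $\widehat\sigma_2^2=0$.

- **Step 3.** Exchange the halves to obtain $\widehat\sigma_1^2$. The LCE is $\widehat\sigma^2=(\widehat\sigma_1^2+\widehat\sigma_2^2)/2$.

Thus $\widehat L$ estimates the prediction loss of the pilot, which is then removed from the held-out residual sum of squares.

Several ingredients are borrowed. Sample splitting with coordinatewise correction is used for isotropic random designs in [6]. Unbiased estimation by adding imaginary noise appears in [14]. Combining approximation for upper bounds with moment matching for lower bounds goes back to [13]. The truncated arcsine series is used for trigonometric approximation in [1].

## 3. Theoretical properties

We begin with two deterministic facts.

**Proposition 3.1.** *On the real line, $|\chi(t)|\le\min(|t|,2D/\omega)$. On $\mathbb R^2$, $|\partial_z\Phi|\le2|w|$, $|\partial_w\Phi|\le2|z|$, and every partial derivative of $\Phi$ of order $l\ge2$ is bounded by $2D\omega^{l-2}$. All partial derivatives of order at most $D+1$ vanish at the origin.*

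*Proof.* The Taylor coefficients of $\arcsin$ are non-negative. Hence $|P_D(x)|\le\pi/2$ and $0\le P_D'(x)\le(1-x^2)^{-1/2}$ on $(-1,1)$. It follows that $|\chi|\le2D/\omega$ and $|\chi'|\le1$.

The fr equencies of the trigonometric polynomial $\chi$ lie in $[-\omega,\omega]$, so Bernstein's inequality gives $|\chi^{(l)}|\le\omega^{l-1}$ for $l\ge1$. Finally, $\chi(t)=t+O(t^{D+1})$ near zero. The claims follow by differentiating $\Phi$. □

**Proposition 3.2.** *Let $B$ be a $(\kappa,\delta)$-companion of $A$, and let $h$ be supported in a set $J$ with $|J|\le k$. Put $z=B^TAh$ and $w=A^TAh$. Then*
$$\Big|\sum_{j\in J}\Phi(z_j,w_j)-\|Ah\|_2^2\Big|\le4\|h\|_0\frac{D^2}{\omega^2}+2\kappa^2\delta\|h\|_2^2 .$$

*Proof.* By (2), $\|(z-h)_J\|_2\le\delta\|h\|_2$ and $\|w_J\|_2\le\kappa^2\|h\|_2$. Since $|\partial_z\Phi|\le2|w|$, replacing each $z_j$ by $h_j$ changes the sum by at most $2\kappa^2\delta\|h\|_2^2$. Moreover, $\sum_{j\in J}h_jw_j=\|Ah\|_2^2$, and
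$$|\Phi(h_j,w_j)-h_jw_j|=|\chi(h_j)\chi(w_j)|\le4D^2\omega^{-2}\,\mathbf 1\{h_j\ne0\}.\qquad\square$$

Our statistical assumptions are the following.

**Assumption 3.3.** *$n\le p$ and $1\le s\le\eta^4n$.*

**Assumption 3.4.** *$B_m$ is a $(\kappa,\delta)$-companion of $A_m$ for $m=1,2$.*

**Assumption 3.5.** *$\mathrm E|\varepsilon_1|^q\le(\kappa\sigma)^q$, and all entries of $A_m$ and $B_m$ are at most $\eta n^{-2/q}$ in absolute value.*

By (2), $\|A_mv\|_2\ge\kappa^{-2}$ for $k$-sparse unit vectors $v$. The assumptions therefore imply
$$n^{-1/4}\le\eta,\qquad n^{2/q-1/2}\le\kappa^2\eta. \tag{5}$$

**Proposition 3.6.** *Let Assumption 3.3 hold. In each case below, with probability at least $1-1/p$, Assumption 3.4 holds with a constant $\kappa$, and all entries of $A_m$ and $B_m$ are $O(\sqrt{\log p/n})$.*

*(i) The rows of $X$ are $\Sigma^{1/2}\xi_i$, where the $\xi_i$ are i.i.d. centered isotropic vectors with bounded sub-Gaussian norm, and the spectrum of $\Sigma$ is bounded away from $0$ and $\infty$. Here $B_m=A_m\Sigma^{-1}$ and $\delta=\eta$.*

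*(ii) $X/\sqrt p$ consists of $n$ rows of a Haar orthogonal matrix. Here $B_m=A_m$ and $\delta=\eta$.*

*(iii) $X=OX_0$, where $O$ is Haar orthogonal and $X_0/\sqrt n$ has a $(\kappa_0,\delta_0)$-companion $B_0$. Here the $B_m$ are the halves of $\sqrt2\,OB_0$, with $\kappa=2\kappa_0$ and $\delta=\delta_0+\eta$.*

*Proof.* Consider a normalized sub-Gaussian matrix or random projection with $N$ rows, and a fixed subspace of dimension $2k$. For $k+x\le N$, with probability at least $1-2e^{-x}$, the matrix preserves inner products of unit vectors in that subspace up to $C\sqrt{(k+x)/N}$. This is the standard net bound [18, Chapters 4–5].

Apply it, with $x=5k\log p$, to at most $p^{2k}$ subspaces. Each is spanned by $k$ columns from each of two matrices: $\Sigma^{1/2}$ and $\Sigma^{-1/2}$ in (i), $I_p$ and $I_p$ in (ii), and $X_0$ and $B_0$ in (iii). The distortion is $O(\sqrt{\eta^3\log p})=o(\eta)$. The entry bound follows from sub-Gaussian tails and a union bound. □

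Entries of this size meet the bound in Assumption 3.5 for $q=16$, and for any $q>4$ after decreasing $\gamma$. Gaussian errors are rotation invariant, so by (iii) they require only a companion of the full matrix $X/\sqrt n$, with no condition on its entries.

In the next two results, $e\in\mathbb R^N$ has i.i.d. coordinates with
$$|\mathrm Ee_i|\le Cn^{-3/2},\qquad|\mathrm Ee_i^2-1|\le C\sqrt\eta,\qquad|e_i|\le Cn^{2/q}\eta^{-1/2}. \tag{6}$$
Put $R_*=\eta^{-1/20}$. For complex vectors, $t^Tt'$ involves no conjugation.

**Lemma 3.7.** *Let Assumptions 3.3–3.5 hold, and let $1\le R\le R_*$. If $t$ is a combination of at most four columns of $A_m$ and $B_m$, with complex coefficients of modulus at most $R$, then*
$$\mathrm E\exp(t^Te)=\exp\{t^Tt/2+O(R^3\sqrt\eta)\}.$$

*Proof.* We have $|t_ie_i|\le CR\sqrt\eta=o(1)$ and $|t_i|\le4R\eta$. Expanding the exponential and then the logarithm gives
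$$\log\mathrm E\exp(t_ie_i)=t_i^2/2+O\big(n^{-3/2}|t_i|+R\sqrt\eta\,|t_i|^2\big).$$
Sum over $i$, using $\|t\|_2\le4\kappa R$ and $\|t\|_1\le4\kappa R\sqrt n$. □

**Proposition 3.8.** *Let Assumptions 3.3–3.5 hold. Suppose $u=Ah+e$, where $h$ is fixed, $\|h\|_0\le Cs$ and $\|h\|_2^2\le Cs\log p$. If $60/\gamma\le D\le2\log p$ and $1\le\omega^2\le1+c_0\log p$, then*
$$\big\|\widehat L-\|Ah\|_2^2\big\|_{L^2}\le C\Big\{\frac{sD^2}{\omega^2}+\sqrt p\,e^{C_1\omega^2-D}+\delta s\log p+\eta^{1/8}(s+\sqrt n)\Big\}. \tag{7}$$

*Proof.* Define $z,w$ as in Proposition 3.2. Let $J$ consist of the support of $h$ and all $j$ with $\max(|z_j|,|w_j|)>1/R_*$. Any $k$ coordinates of $z$ or $w$ have norm at most $\kappa^2\|h\|_2$. Hence $|J|\le CsR_*^2\log p\le k$. With $f_j=D+|z_j|+|w_j|$, we obtain
$$|J|\le\sum_{j\in J}f_j\le\sum_{j\in J}f_j^2\le F:=Cs\eta^{-1/10}\log^3p. \tag{8}$$
Put $U_j=\widehat\Phi_j-\mathbf 1\{j\in J\}\Phi(z_j,w_j)$. By Proposition 3.2, it remains to bound $\|\sum_jU_j\|_{L^2}$.

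*An integral representation.* For $4\omega\le R\le R_*$, let $\mathrm{Av}_R$ denote the average over the torus $|\xi|=|\zeta|=R$. Taylor expansion of the entire function $\Phi$ about a real point $(z_0,w_0)$ gives, for complex $x,x'$,
$$\Phi(z_0+x,w_0+x')=\mathrm{Av}_R\Big[e^{\xi x+\zeta x'}\sum_{l,l'\ge0}\partial_z^l\partial_w^{l'}\Phi(z_0,w_0)\,\xi^{-l}\zeta^{-l'}\Big].$$
The series converges uniformly on the torus by Proposition 3.1. Expand about $(z_j,w_j)$ if $j\in J$, and about the origin otherwise. Integrating over $g$ gives
$$U_j=\mathrm{Av}_R[K_j(\xi,\zeta)\mathcal E(t_j)],\qquad t_j=\xi b_j+\zeta a_j,\qquad\mathcal E(t)=\exp(t^Te-t^Tt/2),$$
where $K_j$ is deterministic and has the following properties.

- If $j\in J$, the constant term has been removed. Thus $\mathrm{Av}_RK_j=0$ and $|K_j|\le Cf_j$.
- If $j\notin J$, then $K_j$ is $\exp(\xi z_j+\zeta w_j)$ times a series starting at order $D+2$. The exponent has modulus at most $2$, so $|K_j|\le CD^2(\omega/R)^D$.

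Let $\rho_{jl}$ be the largest absolute inner product between a member of $\{a_j,b_j\}$ and a member of $\{a_l,b_l\}$. By (2),
$$\rho_{jl}\le\kappa^2,\qquad\sum_{l\in I}\rho_{jl}^2\le4\kappa^4\quad\text{whenever }|I|\le k. \tag{9}$$
For two points of the torus, Lemma 3.7 gives
$$\mathrm E\,\mathcal E(t_j)\mathcal E(t_l')=\exp\{t_j^Tt_l'+O(R^3\sqrt\eta)\},\qquad|t_j^Tt_l'|\le4R^2\rho_{jl}. \tag{10}$$

*Coordinates in $J$.* Take $R=4\omega$. Since $\mathrm{Av}_RK_j=0$, we may subtract $1$ from the expectation in (10). Therefore
$$|\mathrm EU_jU_l|\le Ce^{2C_1\omega^2}f_jf_l(\rho_{jl}+\sqrt\eta).$$
By (8), (9) and the Cauchy–Schwarz inequality,
$$\mathrm E\Big(\sum_{j\in J}U_j\Big)^2\le Ce^{2C_1\omega^2}\big(F^{3/2}+\sqrt\eta\,F^2\big)\le C\eta^{1/4}(s^2+n).$$
The last step uses $e^{2C_1\omega^2}\le C\eta^{-1/40}$ and $s^{3/2}\le n^{-1/4}(s^2+n)\le\eta(s^2+n)$.

*Coordinates outside $J$.* For $j,l\notin J$ and any $R\in[4\omega,R_*]$, (10) gives
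$$|\mathrm EU_jU_l|\le CD^4(\omega/R)^{2D}\exp(4R^2\rho_{jl}).$$
We choose $R$ separately for each pair. If $\rho_{jl}\le R_*^{-2}$, take $R=R_*$. The bound is then at most $CD^4\eta^{D/20}\le Cp^{-2}$.

Otherwise take $R=\max(4\omega,\rho_{jl}^{-1/2})$. Whichever term attains the maximum, the bound is at most
$$CD^4\,16^{-D}(16\omega^2\rho_{jl})^2e^{64\kappa^2\omega^2}\le Ce^{2C_1\omega^2-2D}\rho_{jl}^2 .$$
For each $j$, fewer than $k$ indices $l$ fall in this second case, by (9) and $kR_*^{-4}>4\kappa^4$. Applying (9) again,
$$\mathrm E\Big(\sum_{j\notin J}U_j\Big)^2\le C+Cp\,e^{2C_1\omega^2-2D}.$$
Together these bounds prove (7). □

We can now state the main result.

**Theorem 3.9.** *Let Assumptions 3.3–3.5 hold. For every $s$-sparse $\beta^*$ and every $\sigma>0$, the LCE satisfies*

*(i) $\mathrm E(\widehat\sigma^2-\bar\sigma^2)^2\le\sigma^4r_n^2$;*

*(ii) $\mathrm E(\widehat\sigma^2/\sigma^2-1)^2\le\big[r_n+\sqrt{(\mathrm E\varepsilon_1^4/\sigma^4-1)/n}\,\big]^2$,*

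*where*
$$r_n=C\Big(\frac\psi n+\delta\,\frac{s\log p}n+\frac{\eta^{1/8}}{\sqrt n}\Big).$$
*If $\delta\le(\log p)^{-2}$, the second term is absorbed by the first. If also $s\ge p^{1/2+\gamma}$, the bound in (ii) is $O\{s^2/(n\log p)^2\}$.*

*Proof.* By scaling, take $\sigma=1$. By symmetry, it suffices to compare $\widehat\sigma_2^2$ with $V_2$, where $V_m=\|\varepsilon^{(m)}\|_2^2/N$.

*Exceptional events.* Let $\mathcal T=\{\max_i|\varepsilon_i|\le n^{2/q}\eta^{-1/2}\}$. Markov's inequality gives $\Pr(\mathcal T^c)\le C\eta^2/n$. Conditionally on $\mathcal T$, the errors are i.i.d. and satisfy (6). Lemma 3.7 and Chernoff's bound then show that
$$\|A_1^T\varepsilon^{(1)}\|_\infty\le\lambda/4 \tag{11}$$
with conditional probability at least $1-Cp^{-3}$.

The Marcinkiewicz–Zygmund inequality and (5) give
$$\mathrm E|V_m-1|^{q/2}\le Cn^{-q/4}\le C\eta^{q/2}/n. \tag{12}$$
Let $\mathcal G$ be the event that $\mathcal T$ and (11) hold and that $|V_m-1|\le\sqrt\eta$ for $m=1,2$. Then $\Pr(\mathcal G^c)\le C\eta/n$.

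*The pilot.* This part follows the usual argument of [2, 3]. Let $S$ be the support of $\beta^*$ and $d=\check\theta-\theta^*$. Sorting $d$ by magnitude into blocks of size $k$ gives
$$\|d\|_2\le C(\|A_1d\|_2+\|d\|_1/\sqrt k).$$
Hence $\|d\|_2\le C\|A_1d\|_2$ on the cone $\|d_{S^c}\|_1\le3\|d_S\|_1$. Optimality of $\check\theta$ gives
$$\|\varepsilon^{(1)}-A_1d\|_2\le\|\varepsilon^{(1)}\|_2+x,\qquad x=\lambda(\|d_S\|_1-\|d_{S^c}\|_1)/\sqrt N. \tag{13}$$
If $x>0$, then $d$ lies in the cone and $x\le C\lambda\sqrt{s/N}\,\|A_1d\|_2$. Thus $x_+\le\|A_1d\|_2/2$ always, and (13) implies $\tilde\sigma^2\le9V_1$.

On $\mathcal G$, convexity and (11) bound the left side of (13) from below by $\|\varepsilon^{(1)}\|_2-\lambda\|d\|_1/(2\sqrt N)$. So $d$ lies in the cone. Squaring (13) now yields
$$\|A_1d\|_2^2\le C\lambda\sqrt s\,\|A_1d\|_2+\|A_1d\|_2^2/4 .$$
Consequently $\|d\|_2+\|A_1d\|_2\le C\lambda\sqrt s$ and $|\tilde\sigma^2-1|\le C\sqrt\eta$. After thresholding, $h=(\theta^*-\tilde\theta)/\tilde\sigma$ satisfies $\|h\|_0\le Cs$ and $\|h\|_2^2\le Cs\log p$.

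*The correction.* Condition on a first half that meets its requirements in $\mathcal G$, and on the truncation event for the second half. Then $h$ is fixed and $u=Ah+e$, where $e=\varepsilon^{(2)}/\tilde\sigma$ satisfies (6). On $\mathcal G$ we have $\|e\|_2^2/N\le2$, so the projection in Step 2 does not increase the error. Thus
$$|\widehat\sigma_2^2-V_2|\,\mathbf 1_{\mathcal G}\le\frac Cn\,\big|2e^TAh+\|Ah\|_2^2-\widehat L\big|.$$
Here $\mathrm E(e^TAh)^2\le Cs\log p\le C\eta n$, and Proposition 3.8 bounds the remainder. At most one of $\ell_-,\ell_+$ is non-zero, and $\ell_-+\ell_+\le\log p$. The choice (3) therefore gives
$$sD^2/\omega^2\le C\psi,\qquad\sqrt p\,e^{C_1\omega^2-D}\le Cs\,e^{-(\ell_-+\ell_+)/4}\le C\psi,\qquad\eta^{1/8}s\le C\psi .$$

Finally, $0\le\widehat\sigma_2^2\le18V_1$ always. By (12),
$$\mathrm EV_m^2\mathbf 1_{\mathcal G^c}\le4\Pr(\mathcal G^c)+4\,\mathrm E|V_m-1|^{q/2}\le C\eta/n.$$
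This proves (i). Part (ii) follows from Minkowski's inequality. □

We turn to lower bounds, which rest on two priors. Let
$$M=\lceil2/\gamma+2\ell_+\rceil,\qquad T^2=10^{-6}\gamma\kappa^{-2}(M+\ell_-),\qquad\alpha=s/(32p).$$
For a polynomial $P$ of degree at most $M$, Bernstein's inequality applied to $P(T\sin x)$ gives $T^2|P''(0)|\le M^2\max_{[-T,T]}|P|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-T,T]$, of total variation at most one, whose moments satisfy
$$m_2=2T^2/M^2,\qquad m_l=0\quad(1\le l\le M,\ l\ne2).$$
We may take $\nu$ symmetric and without an atom at zero. Write $\nu=\nu_+-\nu_-$ for its Jordan decomposition, and let $\nu_0$ be uniform on $\{-1,1\}$.

Let $\theta_\pm\in\mathbb R^p$ have i.i.d. compound Poisson coordinates with jump intensity $\alpha(\nu_\pm+\nu_0)$. With $\tau=\alpha m_2$,
$$\mathrm E\|\theta_\pm\|_0\le s/16,\qquad\mathrm E\|\theta_+\|_2^2-\mathrm E\|\theta_-\|_2^2=p\tau\asymp\psi. \tag{14}$$

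**Lemma 3.10.** *Let $A$ have $p$ columns, with $AA^T=\varrho I_m$ and $\|Av\|_2\le\kappa$ for all $k$-sparse unit vectors $v$. Then the laws of $A\theta_++g$ and $A\theta_-+\sqrt{1+\varrho\tau}\,g$ are within $1/40$ in total variation.*

*Proof.* For $t\in[0,1]$, let $Y_t=A\theta_t+\sqrt{v_t}\,g$. Here $v_t=1+t\varrho\tau$, and $\theta_t$ has jump intensity $\alpha\{(1-t)\nu_++t\nu_-+\nu_0\}$. Let $f$ be measurable with values in $[0,1]$.

Differentiating the Poisson series in its finite intensity (see [12, Chapter 19]) contributes
$$-\alpha\sum_j\int\mathrm E\{f(Y_t+xa_j)-f(Y_t)\}\,d\nu(x)$$
to the derivative of $\mathrm Ef(Y_t)$. Express each shift by its Gaussian likelihood ratio, and add the derivative with respect to the variance. This gives $\frac d{dt}\mathrm Ef(Y_t)=\mathrm E f(Y_t)\Psi_t$, where
$$\Psi_t=\frac{\varrho\tau}{2v_t}(\|g\|_2^2-m)-\alpha\sum_j\int\Big\{\exp\Big(\frac{xa_j^Tg}{\sqrt{v_t}}-\frac{x^2\|a_j\|_2^2}{2v_t}\Big)-1\Big\}d\nu(x).$$

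Expand $\Psi_t$ in Hermite polynomials. The terms of degree two cancel because $AA^T=\varrho I_m$. All other terms of degree at most $M$ vanish by the choice of $\nu$. Hence
$$\mathrm E\Psi_t^2\le\alpha^2\sum_{l>M}\frac{T^{2l}}{l!}\sum_{j,j'}|a_j^Ta_{j'}|^l .$$
For fixed $j$, the $k$ largest values of $|a_j^Ta_{j'}|$ have Euclidean norm at most $\kappa^2$. The others are at most $\kappa^2/\sqrt k$. The inner sum is therefore at most $p\kappa^{2l}(1+pk^{-l/2})\le2p\kappa^{2l}$. It follows that
$$\mathrm E\Psi_t^2\le\frac{s^2}{512p}\exp(e\kappa^2T^2-M)\le\frac{s^2}{512p}\,e^{\ell_--\ell_+}=\frac1{512}.$$
Since $\mathrm E\Psi_t=0$, the derivative is at most $\frac12\mathrm E|\Psi_t|\le1/40$ in absolute value. Integrate over $t$. □

**Theorem 3.11.** *Let Assumption 3.3 hold and let the errors be Gaussian. Suppose $XX^T=pI_n$ and $X/\sqrt n$ has a $(\kappa,\delta)$-companion with $\delta\le(\log p)^{-2}$. Then*
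$$\inf_{\widehat v}\ \sup_{\|\beta^*\|_0\le s,\ \sigma>0}\|\widehat v/\sigma^2-1\|_{L^2}\asymp\frac1{\sqrt n}+\frac\psi n, \tag{15}$$
*where the infimum is over all estimators.*

*Proof.* For the upper bound, rotate the data as in Proposition 3.6(iii) and apply Theorem 3.9.

For the lower bound, apply Lemma 3.10 to $A=X/\sqrt n$, with $\beta^*=\theta_\pm/\sqrt n$. By (14), conditioning either prior on $s$-sparsity changes it by at most $1/16$ in total variation. The resulting data laws are within $1/4$ of each other. Their noise variances are $1$ and $1+p\tau/n\le2$. Le Cam's argument gives the lower bound $c\psi/n$.

Comparing the variances $1$ and $1+n^{-1/2}$ at $\beta^*=0$ gives the lower bound $cn^{-1/2}$. □

Proposition 3.6(ii) supplies designs with $XX^T=pI_n$ for every $(n,p,s)$ in Assumption 3.3. On these designs the LCE attains the Gaussian rate (15) without knowing the error law. By [7], this is impossible for $X=\sqrt nI_n$.

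The last result concerns the setting of [19]. Its lower bound perturbs the covariance together with the coefficients, a device used for other purposes in [4, 19].

**Theorem 3.12.** *Let Assumption 3.3 hold. Suppose the rows of $X$ are i.i.d. $N(0,\Sigma)$ and independent of the Gaussian errors, where $\Sigma$ is unknown with spectrum in $[1/2,2]$. Include $\Sigma$ in the supremum in (15). Then the upper bound in (15) holds. If $p\ge n^{3/2}$, the lower bound holds as well.*

*Proof.* *Upper bound.* Assumptions 3.4 and 3.5, with $\delta=\eta$ and $q=16$, restrict $B_m$ to a closed convex set determined by $X$ alone. Choose its element of least Frobenius norm, and output zero if the assumptions cannot be met. Proposition 3.6(i) and Theorem 3.9 give the claim.

*Lower bound for $s\le\sqrt p$.* The term $n^{-1/2}$ is obtained as in Theorem 3.11. By [19, Proposition 2.4], when $\Sigma=I_p$ every estimator of $1-\sigma^2/\mathrm{Var}(y_1)$ has maximal root mean squared error at least $c\min\{1,(s/n)\log(1+p/s^2)\}$. If $\widehat v$ has relative root mean squared error $R$, then $1-n\widehat v/\|y\|_2^2$, projected onto $[0,1]$, has error at most $C(R+n^{-1/2})$. This proves the claim for $s\le\sqrt p$.

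*Priors for $s>\sqrt p$.* Given $\theta\in\mathbb R^p$ and a positive definite $\Gamma$, draw $y_i\sim N(0,1)$ and $x_i\mid y_i\sim N(y_i\theta/\sqrt n,\Gamma)$. This is model (1) with
$$\Sigma=\Gamma+\theta\theta^T/n,\qquad\beta^*\propto\Gamma^{-1}\theta,\qquad\sigma^2=(1+\theta^T\Gamma^{-1}\theta/n)^{-1}.$$
Construct $\theta_\pm$ with $\kappa=2$. The first prior is $(\theta,\Gamma)=(\theta_+,I_p)$.

For the second prior, put $b=\theta_-$. Let $d$ vanish on the support of $b$ and have i.i.d. $N(0,\tau)$ coordinates elsewhere. Set
$$\theta=b+d,\qquad\Gamma=I_p+\Delta,\qquad\Delta=(bd^T+db^T)/\|b\|_2^2 .$$
Then $\Gamma b=\theta$. Under either prior, $\beta^*\propto\theta_\pm$ and $\sigma^2=(1+\|\theta_\pm\|_2^2/n)^{-1}$.

Here $m_2\le10^{-6}$. The means of $\|\theta_\pm\|_2^2$ lie between $s/32$ and $Cs\log p$, and their variances are $O(s\log^2p)=o(\psi^2)$. With probability $1-o(1)$, therefore,
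$$\|b\|_0\le s,\quad\|b\|_\infty\le\log^2p,\quad\|b\|_2^2\ge s/100,\quad\|d\|_2\le\|b\|_2/100. \tag{16}$$
Set $\Delta=0$ when (16) fails. With probability $1-o(1)$, both priors lie in the parameter space. By (14), their values of $\sigma^2$ then lie in two intervals separated by $c\psi/n$. By the method of two fuzzy hypotheses [17, Section 2.7.4], it suffices to show that the two data laws are within $1/4$ in total variation.

*Reduction to one row.* Condition on $y$, with $r=\|y\|_2/\sqrt n\le2$, and rotate $y$ onto the first axis. The rotated design has first row $z\sim N(r\theta,\Gamma)$ and, independently, $n-1$ rows $W$ drawn from $N(0,\Gamma)$.

Under the second prior, replace the covariance of $z$ by $I_p$. By Pinsker's inequality and (16), this costs at most $1/50$ in total variation. Also reset $\Delta$ to zero when $\|z\|_\infty>3\log^2p$, at cost $o(1)$.

Adding variance $r^2\tau$ to $z$ on the support of $b$ costs $o(1)$, since $s\tau^2\le s^3/p^2=o(1)$. Lemma 3.10 with $A=rI_p$ thus shows that the two laws of $z$ are within $1/40+o(1)$. It remains to show that, under the modified second prior, $W$ can be replaced by independent standard Gaussian rows.

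*The remaining rows.* Let $(b,d)$ and $(b',d')$ be conditionally independent copies given $z$. The chi-square divergence for this replacement is
$$\mathrm E\det(I-\Delta\Delta')^{-(n-1)/2}-1 .$$
When both matrices are non-zero, put $G=[b,d]^T[b',d']$. Then
$$\det(I-\Delta\Delta')=1-\mathrm{tr}(\Delta\Delta')+\frac{(\det G)^2}{\|b\|_2^4\|b'\|_2^4},$$
$$\mathrm{tr}(\Delta\Delta')=2\,\frac{\langle b,b'\rangle\langle d,d'\rangle+\langle b,d'\rangle\langle d,b'\rangle}{\|b\|_2^2\|b'\|_2^2}.$$
Since the trace is at most $1/2$ in absolute value, the divergence is at most $\mathrm Ee^Y-1$, where $Y=n|\mathrm{tr}(\Delta\Delta')|$.

Let $H$ be the size of the intersection of the supports of $b$ and $b'$. Condition on $(z,b,b')$ satisfying the bounds above; otherwise $Y=0$. The coordinates of $d,d'$ are then independent Gaussians, with variances at most $\tau$ and means at most $6\tau\log^2p$ in absolute value.

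Let $\preceq$ denote inequality up to a factor $C\log^Cp$. We have $|\langle b,b'\rangle|\preceq H$. With conditional probability at least $1-Ce^{-x}$,
$$|\langle d,d'\rangle|\preceq p\tau^2+\tau\sqrt{px}+\tau x,\qquad\frac{|\langle b,d'\rangle|}{\|b\|_2}+\frac{|\langle d,b'\rangle|}{\|b'\|_2}\preceq\tau\sqrt s+\sqrt{\tau x}.$$
Using $\tau\le s/p$, $H\le s\le\eta^4n$ and $n^3\le p^2$, we obtain on this event
$$Y\preceq\frac{nH}p+\frac{nH\sqrt x}{s\sqrt p}+\frac{nx}p+\frac{ns^2}{p^2}\preceq\eta(1+x)+\frac{n^2H}{\eta sp}\le\eta(1+x)+\frac{\eta^3pH}{s^2}.$$
Integrating the tail gives $\mathrm Ee^Y\le(1+o(1))\,\mathrm E\exp(\eta^2pH/s^2)$.

The variable $H$ is binomial with success probability $\mathrm E\{\Pr(b_1\ne0\mid z_1)^2\}$. We split this according to the number of jumps in $b_1$. Two or more jumps have probability $O(\alpha^2)$. The density of $z_1$ is at least a constant times the standard normal density, so the one-jump part contributes at most $C\alpha^2e^{4T^2}\le C\alpha^2/\eta$. Thus $\mathrm EH\le Cs^2/(p\eta)$. Since $\eta^2p/s^2\le1$,
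$$\mathrm E\exp(\eta^2pH/s^2)\le\exp(2\eta^2p\,\mathrm EH/s^2)\le e^{C\eta}.$$
The divergence tends to zero, which completes the proof. □

## 4. Implementation

### 4.1. Numerical computation of the LCE

Write $\chi(t)=\sum_{|l|\le D}c_le^{\mathrm i\omega_lt}$ with $\omega_l=l\omega/D$, and put $t_{jlm}=\omega_lb_j+\omega_ma_j$. The expectation in (4) has the closed form
$$\widehat\Phi_j=(b_j^Tu)(a_j^Tu)-a_j^Tb_j-\sum_{l,m}c_lc_m\exp\big(\mathrm i\,t_{jlm}^Tu+\|t_{jlm}\|_2^2/2\big).$$
Given the companions, the LCE costs two square-root lasso fits and $O(np+pD^2)$ further operations. In particular, it runs in polynomial time on restricted isometry designs. The search for companions in Theorem 3.12 has exponentially many constraints, and we do not claim that it is efficient.

### 4.2. Selection of tuning parameters

The LCE uses $s$ only through $D$, $\omega$ and the order $k$ of the companions, for which an upper bound suffices. Take $D=\lceil60/\gamma\rceil$ and $\omega^2=1+c_0\log p$. The second term of (7) is then $O(p^{1/2+\gamma/80})$. So if $\delta\le(\log p)^{-2}$, this single choice attains the rate $s/(n\log p)$ for all admissible $s\ge p^{1/2+\gamma}$. The constants were chosen for the proofs, and no simulations are reported.

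## 5. Conclusion

For the designs studied here, the minimax cost of sparsity in variance estimation is $s\log p/n$ when $s$ is well below $\sqrt p$. It is $s/n$ when $s\asymp\sqrt p$, and $s/(n\log p)$ when $s$ is well above $\sqrt p$. One construction attains all three.

The result has limits. Our design condition is uniform over sparse supports and is not implied by the support-specific conditions of [20]. For Gaussian errors and merely bounded sparse eigenvalues, $\delta$ is a constant and Theorem 3.9 recovers only the usual rate. We also do not treat sparsities within a subpolynomial factor of $n$, nor the lower bound for unknown covariance when $p<n^{3/2}$.
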